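\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Risk-Monotonicity in Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
More data can make a learning algorithm worse. Mhammedi (2021) showed that a greedy wrapper prevents this with high probability, for bounded losses and possibly dependent data, and that it preserves fast rates under the Bernstein condition. We give a short proof of this result for the same wrapper with the same acceptance thresholds. The wrapper's test is compared with one quadratic score: acceptance forces the score to be large at some learning rate, and rejection forces it to be small at all of them. The upper tail of the score then gives monotonicity, and its lower tail gives the excess risk rate. Each tail follows from a scalar inequality, Ville's inequality and a change of measure. The proof needs neither the \textsc{FreeGrad} potential nor a separate bound on the empirical variance.
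\end{abstract}

\section{Introduction}
A generalization bound usually improves with the sample size, but the risk it bounds need not. Even empirical risk minimization can have a risk curve that oscillates forever \cite{LVM19}, and Viering, Mey and Loog \cite{VML19} asked how such behavior can be ruled out.

Mhammedi \cite{M21} answered with a wrapper around a base algorithm. The wrapper holds an \emph{incumbent} distribution over hypotheses. In each round the base algorithm proposes a \emph{candidate}, which is accepted if its empirical risk beats that of the incumbent by a data-dependent gap. The main result has two parts. With high probability, the risk never increases after a short initial period \cite[Theorem~8]{M21}. Moreover, the excess risk is at most three times that of the base algorithm, plus a term that adapts to the Bernstein exponent \cite[Theorem~9]{M21}.

The original proof of the first part starts from the potential inequality of the online algorithm \textsc{FreeGrad} \cite{MK20}. This is turned into a PAC-Bayesian martingale bound, then into an empirical Bernstein inequality, and then into a bound on risk differences. The second part needs another argument to control the empirical variance in the gap. That argument chains four imported exponential-moment lemmas and optimizes the result \cite[Appendices~A and~C]{M21}.

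\paragraph{Contributions.}
We prove both parts with one elementary argument that replaces both of these chains. The algorithm, its gaps, the non-i.i.d.\ setting and the $\ln\ln n$ price of time-uniformity are unchanged. The excess risk bound comes out slightly stronger: it has explicit constants, holds from the first round, and fails with probability at most $\delta$ rather than $2\delta$. The only outside results in the proof are Ville's inequality and the Donsker--Varadhan inequality.

\paragraph{Approach Overview.}
Let $m$ and $s$ be the empirical mean and the \emph{uncentered} empirical second moment of the incumbent's loss minus the candidate's loss, and let $\Delta$ be the true mean. Consider the score
\[
g(\eta)=\eta m-\eta^2 s .
\]
With high probability, for all $\eta$ in a geometric grid,
\[
\eta\Delta-4\eta^2v-a\;\le\; g(\eta)\;\le\;\eta\Delta+a ,
\]
where $a$ is the usual PAC-Bayesian complexity divided by $n$, and $v$ bounds the true second moment. If the wrapper accepts, then $g(\eta)\ge a$ for some $\eta$, so the right inequality gives $\Delta\ge0$. If it rejects, then completing a square gives $g(\eta)=O(a)$ for all $\eta$, \emph{whatever the value of $s$}. The left inequality then gives $\Delta=O(\sqrt{av}+a)$, and the Bernstein condition applies directly to $v$. Thus $s$ never has to be estimated.

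\paragraph{Related Works.}
Updating a predictor only after a statistical test goes back to \cite{VML20}. For i.i.d.\ classification, Pestov \cite{Pes22} and Bousquet et al.\ \cite{BDK22} obtained exact monotonicity in expectation. Their results do not cover general bounded losses, dependent data or Bernstein rates. We know of no proof of the two theorems above other than the original one.

The probabilistic tools used here are known. The inequality $e^{x-x^2}\le1+x$ is from \cite{CMS07}, and Wintenberger \cite{Win17} applied it to martingales. Mixing the exponentiated score over $\eta$ is the idea behind \textsc{Squint} \cite{KE15}. Our upper tail bound is a time-uniform variant of the un-expected Bernstein inequality \cite{MGG19}. Obtaining fast rates from an exponential moment of $c\eta^2x^2-\eta x$ is an idea of Koolen, Gr\"unwald and van Erven \cite{KGE16}, and our lower tail bound is an elementary counterpart of their lemma. In \cite{M21}, their lemma is one step in bounding the empirical variance.

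Comparing two posteriors through their product is due to Audibert and Catoni \cite{Aud04,Cat07}. Time-uniform PAC-Bayesian bounds are derived from supermartingales in \cite{Bal15,M21,HG23,CWR23}, and we take the weights on our grid from \cite{M21}. Jang et al.\ \cite{JJKO23} give a short derivation of a PAC-Bayesian empirical Bernstein inequality from a betting regret bound. It costs $\ln n$ rather than $\ln\ln n$, and using it here would still leave the empirical variance to be controlled. What we add is the two-sided comparison of the wrapper's test with the score (Lemma~\ref{lem:test}), which makes the simplest of these tools sufficient for both theorems.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:conc} states the two tail bounds, and Section~\ref{sec:main} states the comparison lemma and the theorems. The proofs are in Appendices~\ref{app:tech}--\ref{app:main}. Appendix~\ref{app:extra} contains side remarks on which the proofs do not depend.

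\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting and Notation.}
We work in the setting of \cite{M21}. The data $Z_1,Z_2,\dots$ take values in $\cZ$, and $\E_{t-1}$ denotes expectation given $Z_{1:t-1}=(Z_1,\dots,Z_{t-1})$. The loss $\ell:\cH\times\cZ\to[0,1]$ is jointly measurable. We fix a prior $P_0$ on $\cH$ and parameters $\rho>1$ and $\delta\in(0,1)$. A base algorithm $\B$ maps $Z_{1:n}$ to a distribution $\widetilde P_n=\B(Z_{1:n})$ on $\cH$ with $\KL(\widetilde P_n\|P_0)<\infty$.

\begin{assumption}[Process Assumption]\label{as:proc}
There is a function $L:\cH\to[0,1]$ with $\E_{t-1}[\ell(h,Z_t)]=L(h)$ for every $h\in\cH$ and $t\ge1$.
\end{assumption}

We write $L(P)=\E_{h\sim P}[L(h)]$. Under Assumption~\ref{as:proc}, the notion of monotonicity in \cite{M21} reads as follows.

\begin{definition}[Risk Monotonicity]
An algorithm with outputs $(P_n)$ is $(\delta,N)$-risk-monotonic if
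\[
\P\big[\,L(P_n)\le L(P_{n-1})\text{ for all }n\ge N\,\big]\ge1-\delta .
\]
\end{definition}

When discussing rates, we let $h_\star$ be a minimizer of $L$ and write $R(\cdot)=L(\cdot)-L(h_\star)\in[0,1]$ for the excess risk of a hypothesis or a distribution.

\begin{definition}[Bernstein Condition]
Let $\beta\in[0,1]$ and $B>0$. The $(\beta,B)$-Bernstein condition requires that, for every $h\in\cH$ and $t\ge1$,
\[
\E_{t-1}\big[(\ell(h,Z_t)-\ell(h_\star,Z_t))^2\big]\le B\,R(h)^\beta\qquad(\text{with }0^0=1).
\]
\end{definition}

\paragraph{Additional useful definitions.}
Let $c=\sum_{j\ge1}1/(j\ln^2(j+1))$, and set\footnote{This is the $n_\delta$ with which the theorems are proved in \cite[Appendix~C]{M21}. Section~2 of that paper omits the factor $\rho+1$. Appendix~\ref{app:extra} shows that the factor can be omitted when $\rho\le3$, but not in general.}
\[
\phi_\rho(n)=c\sqrt{\rho+1}\,(\log_\rho n+1)\ln^2(\log_\rho n+2),
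\qquad
n_\delta=\sup\Big\{n\in\mathbb N: 8(\rho+1)\ln\frac{\phi_\rho(n)}{\delta}>n\Big\}.
\]
The function $\phi_\rho$ is increasing, and $\phi_\rho\ge\sqrt2$ because $c\ln^22\ge1$. Our learning rates are
\[
\eta_j=\tfrac12\rho^{1-j}\quad(j\ge1),\qquad \Gamma_n=\big\{\eta_j:\ \eta_j\ge\tfrac1{2n}\big\}.
\]

\section{PAC-Bayesian Concentration Inequalities}\label{sec:conc}
For a candidate $h$ and an incumbent $h'$, put
\[
D_t=\ell(h',Z_t)-\ell(h,Z_t)\in[-1,1],\qquad \Delta(h,h')=L(h')-L(h).
\]
For a distribution $Q$ over pairs $(h,h')$, let $\Delta(Q)=\E_Q[\Delta(h,h')]$ and
\[
m_n(Q)=\frac1n\sum_{t=1}^n\E_Q[D_t],\qquad
s_n(Q)=\frac1n\sum_{t=1}^n\E_Q[D_t^2],\qquad
a_n(Q)=\frac{\KL(Q\|P_0\times P_0)+\ln\frac{\phi_\rho(n)}\delta}{n}.
\]
The \emph{score} is $g_n(\eta,Q)=\eta\, m_n(Q)-\eta^2s_n(Q)$. The next proposition is the only probabilistic step in the proof.

\begin{proposition}[Tails of the Score]\label{prop:tails}
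Suppose that Assumption~\ref{as:proc} holds.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, for all $n\ge1$, all $Q$ and all $\eta\in\Gamma_n$,
\begin{equation}\label{eq:upper}
g_n(\eta,Q)\le\eta\Delta(Q)+a_n(Q).
\end{equation}
\item[(ii)] Let $v$ be a fixed bounded measurable function such that $\E_{t-1}[D_t^2]\le v(h,h')$ for all $t,h,h'$. With probability at least $1-\delta$, for all $n\ge1$, all $Q$ and all $\eta\in\Gamma_n$,
\begin{equation}\label{eq:lower}
g_n(\eta,Q)\ge\eta\Delta(Q)-4\eta^2\E_Q[v]-a_n(Q).
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:conc}.

\section{Risk Monotonicity in Statistical Learning}\label{sec:main}
In round $k$ the wrapper compares the candidate $\widetilde P_k$ with the incumbent $P_{k-1}$. We write $m_k,s_k,a_k$ and $g_k(\eta)$ for the quantities of Section~\ref{sec:conc} at $Q_k=\widetilde P_k\times P_{k-1}$. The gap is
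\begin{equation}\label{eq:gap}
\xi_k=\frac{\sqrt{\epsilon_k\,(s_k-m_k^2)}+4a_k}{|1-\epsilon_k|},\qquad\text{where }\ \epsilon_k=2(\rho+1)a_k,
\end{equation}
with $1/0=+\infty$. This is exactly the gap of \cite{M21}, where $s_k-m_k^2$ is called $\widehat V_k$ and $4a_k$ is written as $2\epsilon_k/(\rho+1)$. Since $\rho>1$ and $\ln\phi_\rho\ge\ln\sqrt2>1/4$, we have
\begin{equation}\label{eq:basic}
\epsilon_k\ge4a_k\ge1/k .
\end{equation}

\begin{algorithm}[H]
\caption{The wrapper of \cite{M21}}\label{alg}
\begin{algorithmic}[1]
\Require Base algorithm $\B$, prior $P_0$, data $Z_{1:n}$.
\For{$k=1,\dots,n$}
\If{$m_k\ge\xi_k$} $P_k=\B(Z_{1:k})$ \Comment{accept}
\Else{} $P_k=P_{k-1}$ \Comment{reject}
\EndIf
\EndFor
\State \Return $P_n$
\end{algorithmic}
\end{algorithm}

The gap enters the proofs only through the following deterministic lemma.

\begin{lemma}[The Test and the Score]\label{lem:test}
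In every round $n$ of Algorithm~\ref{alg}:
\begin{enumerate}
\item[(i)] if $\epsilon_n<1$ and the candidate is accepted, then $g_n(\eta)\ge a_n$ for some $\eta\in\Gamma_n$;
\item[(ii)] if $\epsilon_n\le1/2$ and the candidate is rejected, then $g_n(\eta)\le2\epsilon_n$ for all $\eta\in\Gamma_n$.
\end{enumerate}
\end{lemma}

The restriction that \cite{M21} places on the base algorithm is needed here only to ensure that $\epsilon_n<1$ for $n\ge n_\delta$.

\begin{assumption}[Base Algorithm Restriction]\label{as:base}
For every $k\ge1$, $\;16(\rho+1)\KL(\widetilde P_k\|P_0)\le k$.
\end{assumption}

The first parts of Proposition~\ref{prop:tails} and Lemma~\ref{lem:test} give \cite[Theorem~8]{M21}.

\begin{theorem}[Risk Monotonicity]\label{thm:mono}
Under Assumptions~\ref{as:proc} and~\ref{as:base}, Algorithm~\ref{alg} is $(\delta,n_\delta)$-risk-monotonic.
\end{theorem}

Their second parts give \cite[Theorem~9]{M21}, in the following form.

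\begin{theorem}[Risk Decomposition]\label{thm:rate}
Suppose that Assumption~\ref{as:proc} and the $(\beta,B)$-Bernstein condition hold, with $\beta\in[0,1]$ and $B\ge1$. With probability at least $1-\delta$, the outputs of Algorithm~\ref{alg} satisfy, for all $n\ge1$,
\begin{equation}\label{eq:self}
R(P_n)\le R(\widetilde P_n)+16\rho\sqrt{B\,\epsilon_n\,R(P_n)^\beta},
\end{equation}
and consequently
\begin{equation}\label{eq:rate}
L(P_n)-L(h_\star)\le3\big(L(\B(Z_{1:n}))-L(h_\star)\big)+\big(576\rho^2B\,\epsilon_n\big)^{\frac1{2-\beta}} .
\end{equation}
\end{theorem}

The lemma and both theorems are proved in Appendix~\ref{app:main}. By a union bound, the two theorems hold together with probability at least $1-2\delta$. The constant in \eqref{eq:rate} can also be made independent of $\rho$; see Appendix~\ref{app:extra}.

\section{Discussion and Future Work}
The proof suggests a simpler rule: accept exactly when $\max_{\eta\in\Gamma_n}g_n(\eta)\ge a_n$. For this rule both conclusions of Lemma~\ref{lem:test} are immediate, with no condition on $\epsilon_n$. It is therefore $(\delta,1)$-risk-monotonic without Assumption~\ref{as:base}, and it satisfies Theorem~\ref{thm:rate}.

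The concentration inequalities in \cite[Proposition~5 and Theorem~6]{M21} are of interest in their own right. We have bypassed them, not reproved them. Our argument also does not address exact monotonicity in expectation. A natural next question is whether the score can be combined with the regularization of \cite{BDK22} to obtain that property together with fast rates.

\appendix

\section{Technical Results}\label{app:tech}
We use two classical inequalities.
\begin{itemize}
\item \emph{Ville's inequality} \cite{Vil39}. A non-negative supermartingale with $M_0=1$ satisfies $\P[\exists n:M_n\ge1/\delta]\le\delta$.
\item \emph{Change of measure} \cite{DV75}. For probability measures $Q,\Pi$ and a bounded measurable $f$, we have $\E_Q[f]\le\KL(Q\|\Pi)+\ln\E_\Pi[e^f]$.
\end{itemize}

\begin{lemma}\label{lem:scalar}
If $|x|\le1/2$ and $y=x-x^2$, then $e^{y}\le1+x$ and $e^{-y}\le1-x+4x^2$.
\end{lemma}
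\begin{proof}
The function $\ln(1+x)-x+x^2$ vanishes at $0$, and its derivative $x(1+2x)/(1+x)$ has the sign of $x$ for $x>-1/2$. This proves the first bound. For the second, $|y|\le\frac32|x|\le1$, so $e^{-y}\le1-y+y^2\le1-x+x^2+\frac94x^2$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
If $\frac1{2n}\le u\le\frac w2\le\frac12$, then $u\le\eta w\le\rho u$ for some $\eta\in\Gamma_n$.
\end{lemma}
\begin{proof}
The ratio $u/w$ lies in $[\frac1{2n},\frac12]$. Take the smallest $\eta_j$ that is at least $u/w$.
\end{proof}

\section{Proof of the Concentration Inequalities}\label{app:conc}
\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Fix $h,h'$ and $\eta\in(0,1/2]$, and let $Y_t=\eta D_t-\eta^2D_t^2$. Write $\Delta=\Delta(h,h')$ and $v=v(h,h')$. Lemma~\ref{lem:scalar} with $x=\eta D_t$ gives, for parts (i) and (ii) respectively,
\[
\E_{t-1}[e^{Y_t}]\le1+\eta\Delta,\qquad \E_{t-1}[e^{-Y_t}]\le1-\eta\Delta+4\eta^2v .
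\]
Put $U_t^\eta=Y_t-\eta\Delta$ for (i), and $U_t^\eta=\eta\Delta-4\eta^2v-Y_t$ for (ii). Since $1+z\le e^z$, we have $\E_{t-1}[e^{U_t^\eta}]\le1$ in both cases. By Tonelli's theorem,
\[
M_n=\sum_{j\ge1}\pi_j\,\E_{P_0\times P_0}\Big[\exp\sum_{t=1}^nU_t^{\eta_j}\Big],\qquad\text{where }\ \pi_j=\frac1{c\,j\ln^2(j+1)},
\]
is a non-negative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$ for all $n$.

If $\eta_j\in\Gamma_n$, then $j\le\log_\rho n+1$, and so $1/\pi_j\le\phi_\rho(n)$. On the event above, a change of measure therefore gives, for every $Q$,
\[
\E_Q\Big[\sum_{t=1}^nU_t^{\eta_j}\Big]\le\KL(Q\|P_0\times P_0)+\ln\frac{M_n}{\pi_j}\le n\,a_n(Q).
\]
Dividing by $n$ yields \eqref{eq:upper} in case (i) and \eqref{eq:lower} in case (ii).
\end{proof}

\section{Proofs of Monotonicity and Excess Risk Rates}\label{app:main}
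In this appendix we fix a round $n$ and drop the subscript from $m,s,a,\epsilon,\xi$ and $g$. We write $\Delta=\Delta(Q_n)=L(P_{n-1})-L(\widetilde P_n)$. Every use of Lemma~\ref{lem:round} has $u\ge2a$, so the condition $u\ge\frac1{2n}$ follows from \eqref{eq:basic}.

\subsection{Comparing the Test with the Score}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
(i) Acceptance means $(1-\epsilon)m\ge\sqrt{\epsilon(s-m^2)}+4a$. Hence $4a\le m\le1$, and
\[
(1-\epsilon)m^2\ge(1-\epsilon)^2m^2\ge\epsilon(s-m^2),\qquad\text{so that}\qquad \epsilon s\le m^2 .
\]
By Lemma~\ref{lem:round}, there is $\eta\in\Gamma_n$ for which $x=\eta m$ lies in $[2a,2\rho a]$. Because $\epsilon=2a+2\rho a$, both $x$ and $\epsilon-x$ are at least $2a$, and one of them is at least $\epsilon/2$. Therefore
\[
g(\eta)=x-\eta^2s\ge x-\frac{x^2}\epsilon=\frac{x(\epsilon-x)}\epsilon\ge a .
\]

(ii) Since $\epsilon\le1/2$ and $4a\le\epsilon$, rejection gives
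\begin{equation}\label{eq:reject}
m<\xi\le2\sqrt{\epsilon s}+2\epsilon .
\end{equation}
For $0<\eta\le1/2$, it follows that $g(\eta)\le2\eta\sqrt{\epsilon s}+\epsilon-\eta^2s=2\epsilon-(\eta\sqrt s-\sqrt\epsilon)^2\le2\epsilon$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:mono} and~\ref{thm:rate}}
\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Work on the event of Proposition~\ref{prop:tails}(i), and let $n\ge n_\delta$. The incumbent is either $P_0$ or an earlier candidate, so Assumption~\ref{as:base} gives $8(\rho+1)\KL(Q_n\|P_0\times P_0)\le n$. Also $8(\rho+1)\ln(\phi_\rho(n)/\delta)\le n+1$, because $\phi_\rho$ is increasing and $n+1>n_\delta$. Thus $\epsilon\le(2n+1)/(4n)<1$.

If the candidate is rejected, the risk does not change. If it is accepted, Lemma~\ref{lem:test}(i) and \eqref{eq:upper} give $a\le g(\eta)\le\eta\Delta+a$ for some $\eta>0$. Hence $L(P_{n-1})-L(P_n)=\Delta\ge0$.
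\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By the Bernstein condition and $(x-y)^2\le2x^2+2y^2$, Proposition~\ref{prop:tails}(ii) applies with $v(h,h')=2B(R(h)^\beta+R(h')^\beta)$. Work on its event, and put $r=R(P_n)$ and $\tilde r=R(\widetilde P_n)$.

Both claims are trivial if $r\le\tilde r$, so assume $r>\tilde r$. Then the candidate was rejected, $P_n=P_{n-1}$, and $0<\Delta=r-\tilde r\le r\le1$. By Jensen's inequality, $\bar v=\E_{Q_n}[v]$ is at most $4Br^\beta$.

If $\Delta<8\epsilon$, then $\Delta^2\le8\epsilon r\le8\epsilon r^\beta$, which implies \eqref{eq:self}. If $\Delta\ge8\epsilon$, then $\epsilon\le1/8$, and Lemma~\ref{lem:round} provides $\eta\in\Gamma_n$ with $4\epsilon\le\eta\Delta\le4\rho\epsilon$. By \eqref{eq:lower} and Lemma~\ref{lem:test}(ii),
\[
4\eta^2\bar v\ \ge\ \eta\Delta-g(\eta)-a\ \ge\ 4\epsilon-2\epsilon-\epsilon\ =\ \epsilon .
\]
Substituting $\eta\le4\rho\epsilon/\Delta$ gives $\Delta^2\le64\rho^2\epsilon\bar v\le256\rho^2B\epsilon r^\beta$, which is \eqref{eq:self}.

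Finally, \eqref{eq:rate} is clear if $r\le3\tilde r$. Otherwise $\Delta>2r/3$, and \eqref{eq:self} gives $r^{2-\beta}\le576\rho^2B\epsilon$.
\end{proof}

\section{Additional Remarks}\label{app:extra}

\paragraph{A constant independent of $\rho$.}
The explicit factor $\rho$ in \eqref{eq:self} and \eqref{eq:rate} may be replaced by $3$. Only the case $\Delta\ge8\epsilon$ of the last proof changes. There, \eqref{eq:lower} and \eqref{eq:reject} give
\[
\Delta\le2\sqrt{\epsilon s}+2\epsilon-\eta s+4\eta\bar v+a/\eta\qquad\text{for all }\eta\in\Gamma_n .
\]
Take $\eta=1/2$ and use $2\sqrt{\epsilon s}\le4\epsilon+s/4$. This yields $8\epsilon\le7\epsilon-s/4+2\bar v$, so $s\le8\bar v$. Next take $\eta$ with $2a\le\eta\Delta\le2\rho a\le\epsilon$. This yields $\Delta/4\le\sqrt{32\epsilon\bar v}+4\epsilon\bar v/\Delta$. Since $\sqrt{32}/24+4/24^2<1/4$, we conclude that $\Delta\le24\sqrt{\epsilon\bar v}\le48\sqrt{B\epsilon r^\beta}$.

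\paragraph{The two definitions of $n_\delta$.}
Let $n'_\delta=\sup\{n:8\ln(\phi_\rho(n)/\delta)>n\}$ be the threshold printed in \cite[Section~2]{M21}. Theorem~\ref{thm:rate} holds for all $n$, so the choice matters only for Theorem~\ref{thm:mono}.

For $\rho\le3$, that theorem also holds with $n'_\delta$. Indeed, $n'_\delta\ge2$, and so for $n\ge n'_\delta$ we have $a_n\le\frac1{8(\rho+1)}+\frac{n+1}{8n}<\frac14$. Rounds with $\epsilon_n<1$ are handled as before. If $\epsilon_n\ge1$, then $\epsilon_n-1\le8a_n-1<4a_n$. Hence $\xi_n>1\ge m_n$, and the candidate is rejected.

For unrestricted $\rho$, the statement with $n'_\delta$ is false. Take $\rho=1/\delta$ and $n=n'_\delta$, and let $\delta\to0$. Then $n\to\infty$ with $n=O(\ln(1/\delta))$, so $\theta=\sqrt{n/(16(\rho+1))}$ tends to $0$. Let $\cH=\cZ=\{-1,1\}$ and $\ell(h,z)=(1-hz)/2$. Let $P_0$ be uniform, and let the data be i.i.d.\ with mean $-1/n$. Suppose that $\B$ returns the distribution with mean $\theta$ in round $n$, and $P_0$ in all other rounds. Assumption~\ref{as:base} holds because $\KL(\widetilde P_n\|P_0)\le\theta^2$.

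Here $a_n>1/8$, so for small $\delta$ we have $\epsilon_n>(\rho+1)/4\ge2$ and
\[
\xi_n\le\frac2{\sqrt{\epsilon_n}}+\frac4{\rho+1}\le\frac8{\sqrt{\rho+1}}=\frac{32\,\theta}{\sqrt n},
\qquad\text{while}\qquad m_n=\frac\theta{2n}\sum_{t=1}^nZ_t .
\]
The candidate is therefore accepted whenever $\sum_{t\le n}Z_t\ge64\sqrt n$, and the risk then rises by $\theta/(2n)$. By the central limit theorem, the probability of this event tends to a positive constant, which exceeds $\delta$ once $\delta$ is small enough.

\end{document}
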